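# A Short Proof of Fast Conditional Mixing for Non-log-concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin Monte Carlo (LMC) can take exponentially long to mix when its target $\pi\propto e^{-V}$ is not log-concave. Cheng, Wang, Zhang and Zhu showed that it still mixes in polynomial time conditionally on any set where $\pi$ satisfies a log-Sobolev or Poincaré inequality, unless it gives that set little mass. Their two proofs import two different discretization theorems. We prove both results from scratch with one short computation, which consists of Tweedie's formula and the expansion of a square. It uses no Fokker–Planck equation, no comparison with the diffusion, and no moment bound for $\nabla V$. In the Poincaré case we also remove three assumptions and improve the rate from $T^{-1/12}$ to $T^{-1/6}$. Finally, we correct the finite-state analogue.

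## 1 Introduction

LMC samples from a density $\pi\propto e^{-V}$ on $\mathbb R^d$ by adding Gaussian noise to gradient descent on $V$. It converges quickly under a global functional inequality [11, 4]. When $\pi$ has well-separated modes, however, it may need exponential time to learn their relative weights.

Cheng, Wang, Zhang and Zhu [3] showed that it learns the shape of each mode much sooner. Suppose that $\pi$, conditioned on a set $S$, satisfies a log-Sobolev or Poincaré inequality. Their main result [3, Corollaries 1 and 2] says that after polynomially many steps, the time-averaged law of LMC either gives $S$ little mass or is close to $\pi$ conditionally on $S$.

Most of the work behind this result is done in other papers. The log-Sobolev case rests on the Fisher information bound of Balasubramanian et al. [1]. The Poincaré case rests on the comparison of LMC with the Langevin diffusion by Mou et al. [9]. We therefore ask:

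> *How much discretization analysis does conditional mixing need?*

A few lines suffice. Along one step of LMC, we define two random vectors $u$ and $v$ for which
$$\mathrm{FI}+2\frac{d}{ds}\mathrm{KL}=\mathbb E|u-v|^2-\mathbb E|v|^2 .$$
Here $u-v$ is the change in $\nabla V$ since the start of the step. The displacement since the start of the step is $-sv$ plus a term whose mean square is at most that of the injected noise. Smoothness of $V$ then bounds the right side by $4L^2ds$, with nothing further to estimate. Both cases of the theorem follow by integrating.

### 1.1 Main Contributions

1. We give a direct proof of the entropy dissipation inequality for LMC (Proposition 1). It improves the constants of [1] and uses none of the lemmas behind that result.
2. We deduce conditional mixing under a local log-Sobolev inequality (Theorem 1).
3. From the same proposition we deduce conditional mixing under a local Poincaré inequality (Theorem 2). The Lipschitz Hessian, dissipativity and Gaussian initialization assumed in [3] are not needed.
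4. The finite-state analogue [3, Theorem 1] is false as printed, because a factor $\pi(S)$ is missing. We give a counterexample and prove the corrected statement (Theorem 3).

Appendix A contains the entire proof of items 1–3 and uses only textbook facts.

## 2 Related Work

The shortest earlier proof of the log-Sobolev case that we know combines [3] with [1, Theorem 2]. The proof of the latter has four stages. First, following Vempala and Wibisono [11], one derives a Fokker–Planck equation for interpolated LMC and bounds the derivative of the KL divergence by $-\frac34\mathrm{FI}$ plus a gradient error. Second, one bounds this error through the second moment of $\nabla V$ at the last iterate. Third, one transfers that moment to the current time. Fourth, one applies the inequality $\mathbb E_\mu|\nabla V|^2\le \mathrm{FI}(\mu\|\pi)+2dL$ of Chewi et al. [4] and absorbs the Fisher information it produces. Recent work still follows this scheme [10]. We keep from [11, 1] the idea of differentiating the KL divergence along one step. The chain rule replaces the first stage, and identity (4) below replaces the other three. That identity and its use are what we claim as new.

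Our other ingredients are known. Writing a score as the conditional mean of the noise is Tweedie's formula [6], and projection arguments of this kind are classical in the study of Fisher information [2]. Restricting the Fisher information integral to $S$ is the idea of [3]. A global Poincaré inequality bounds total variation by Fisher information, as shown by Guillin et al. [7] and applied to LMC in [1]; Theorem 2 localizes that observation. In related directions, Liu et al. [8] study local stationarity for reversible chains, and Chewi and Wibisono [5] obtain faster Fisher information rates for a different algorithm, the proximal sampler.

## 3 Conditional Mixing

Fix a measurable set $S$ with $\pi(S)>0$, and write $\mu|S=\mu(\,\cdot\cap S)/\mu(S)$. For $f\ge0$, let $\operatorname{Ent}_\nu[f]=\mathbb E_\nu[f\log(f/\mathbb E_\nu f)]$. We use the divergences
$$\mathrm{KL}(\mu\|\pi)=\operatorname{Ent}_\pi[\mu/\pi],\qquad \chi^2(\mu\|\pi)=\operatorname{Var}_\pi[\mu/\pi],\qquad \mathrm{TV}(\mu,\pi)=\tfrac12\mathbb E_\pi|\mu/\pi-1| .$$

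**Definition 1 (Conditional divergences [3]).** We write $\mathrm{KL}_S(\mu)$, $\chi^2_S(\mu)$ and $\mathrm{TV}_S(\mu)$ for these divergences of $\mu|S$ from $\pi|S$.

Conditional mixing means that one of these is small. We will bound the product of the mass $\mu(S)$ and a conditional divergence. The "either small mass or small divergence" statements of [3] follow at once.

## 4 Conditional Mixing for Langevin Monte Carlo

Subsection 4.1 defines the algorithm and states the dissipation inequality. Subsection 4.2 gives the two mixing theorems and compares them with [3].

### 4.1 Preliminaries

**Langevin Monte Carlo.** Normalize $V$ so that $\pi=e^{-V}$. Let $Z_0\sim\pi_0$, and let $\xi_0,\xi_1,\dots$ be standard Gaussian vectors, independent of each other and of $Z_0$. For a step size $h>0$, set
$$Z_{kh+s}=Z_{kh}-s\nabla V(Z_{kh})+\sqrt{2s}\,\xi_k,\qquad 0\le s\le h .$$
The points $Z_{kh}$ are the LMC iterates. The law $\pi_t$ of $Z_t$ is the same as under the Brownian interpolation used in [1, 3]. The averaged law after $T$ steps is
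$$\bar\pi=\frac1{Th}\int_0^{Th}\pi_t\,dt .$$

**Assumptions.** Throughout this section,
$$\nabla V\text{ is }L\text{-Lipschitz},\qquad 2L^2h^2\le1,\qquad K_0:=\mathrm{KL}(\pi_0\|\pi)<\infty .$$
Both proofs in [3] also require $h=O(1/L)$. For each step size chosen below, this is a lower bound on $T$.

**Fisher information.** For $f=\mu/\pi$ positive and $C^1$, let
$$\mathrm{FI}(\mu\|\pi)=\int|\nabla\log f|^2\,d\mu=\int\frac{|\nabla f|^2}{f}\,d\pi .$$
The following is the only property of LMC that we need.

**Proposition 1.** *For every $t\in[0,Th]$,*
$$\mathrm{KL}(\pi_t\|\pi)+\frac12\int_0^t\mathrm{FI}(\pi_s\|\pi)\,ds\ \le\ B:=K_0+L^2dh^2T .$$

The proof is in Appendix A.1. In particular, the average Fisher information is at most $2K_0/(Th)+2L^2dh$. The bound of [1] has $8L^2dh$ as its second term and requires $h<1/(6L)$.

### 4.2 Rates of convergence

#### 4.2.1 Under a local log-Sobolev inequality

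**Definition 2 ([3]).** The measure $\pi$ satisfies $\mathrm{LSI}_S(\alpha)$ if, for every positive $C^1$ function $f\in L^1(\pi)$,
$$\alpha\operatorname{Ent}_{\pi|S}[f]\le\mathbb E_{\pi|S}\big[|\nabla f|^2/f\big].$$

**Theorem 1.** *If $\pi$ satisfies $\mathrm{LSI}_S(\alpha)$, then*
$$\bar\pi(S)\,\mathrm{KL}_S(\bar\pi)\le\frac2\alpha\Big(\frac{K_0}{Th}+L^2dh\Big).$$

**Corollary 1.** *Under $\mathrm{LSI}_S(\alpha)$, either $\bar\pi(S)\le\varepsilon$ or $\mathrm{KL}_S(\bar\pi)\le\varepsilon$, in each of the following cases:*

- *(a) $h=T^{-1/2}$ and $\varepsilon=\sqrt{2(K_0+L^2d)/\alpha}\;T^{-1/4}$.*
- *(b) $K_0>0$, $h=\sqrt{K_0/(L^2dT)}$ and $\varepsilon=2\sqrt{L/\alpha}\,(dK_0/T)^{1/4}$.*

The rate printed in [3, Corollary 1] is $O(\sqrt{d/\alpha}\,(K_0/T)^{1/4})$ at $h=T^{-1/2}$, with $L$ treated as a constant. Part (a) gives this rate when $1\lesssim K_0\lesssim d^2$. At that exact step size, some restriction on $K_0$ is necessary at both ends (Appendix C.1). Part (b) tunes the coefficient of $T^{-1/2}$ in $h$. It gives the printed rate for every $K_0>0$, with $d^{1/4}$ in place of $\sqrt d$.

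#### 4.2.2 Under a local Poincaré inequality

**Definition 3 ([3]).** The measure $\pi$ satisfies $\mathrm{PI}_S(\rho)$ if, for every $C^1$ function $g\in L^2(\pi)$,
$$\rho\operatorname{Var}_{\pi|S}[g]\le\mathbb E_{\pi|S}|\nabla g|^2 .$$

In [3] this inequality is applied to the density ratio, which calls for a $\chi^2$ analysis of the diffusion and a second discretization theorem. We apply it to the square root of the ratio, so Proposition 1 is enough.

**Theorem 2.** *If $\pi$ satisfies $\mathrm{PI}_S(\rho)$, then*
$$\bar\pi(S)\,\mathrm{TV}_S(\bar\pi)^2\le\frac{K_0+L^2dh^2T}{2\max\{1,\rho Th\}} .$$

**Corollary 2.** *Let $C_0=\chi^2(\pi_0\|\pi)$. Under $\mathrm{PI}_S(\rho)$, either $\bar\pi(S)\le\varepsilon$ or $\mathrm{TV}_S(\bar\pi)\le\varepsilon$, in each of the following cases:*

- *(a) $0<C_0<\infty$, $h=(C_0/(\rho d^2T^2))^{1/3}$ and $\varepsilon=(1+L^2)^{1/4}(dC_0/\rho)^{1/6}\,T^{-1/12}$.*
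- *(b) $K_0>0$, $h=\sqrt{K_0/(L^2dT)}$ and $\varepsilon=(L^2dK_0/(\rho^2T))^{1/6}$.*

Part (a) is [3, Corollary 2], with the same step size and rate but fewer assumptions. Part (b) doubles the exponent of $T$. It also replaces $C_0$, which is often exponential in $d$, by $K_0\le\log(1+C_0)$. Both theorems and both corollaries are proved in Appendix A.2.

## 5 Conditional Mixing on Finite States

Let $P$ be a Markov kernel on a finite set, reversible with respect to $\pi>0$, with $P(x,x)\ge\frac12$ for all $x$. The lazy Gibbs sampler of [3] is an example. Let $\mu_t=\mu_0P^t$, and let $P_S$ be the chain on $S$ that rejects every move leaving $S$.

**Theorem 3.** *If $P_S$ has spectral gap at least $\alpha>0$, then*
$$\sum_{t\ge0}\mu_t(S)^2\,\chi^2_S(\mu_t)\le\frac{\pi(S)}{\alpha}\,\chi^2(\mu_0\|\pi),$$
*where terms with $\mu_t(S)=0$ are zero. Consequently, either $\mu_t(S)\le\sqrt{\pi(S)}\,T^{-1/4}$ for some $t\le T$, or*
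$$\frac1T\sum_{t\le T}\chi^2_S(\mu_t)\le\frac{\chi^2(\mu_0\|\pi)}{\alpha\sqrt T}. \tag{1}$$

In [3, Theorem 1], the mass threshold for (1) is $\pi(S)T^{-1/4}$. That version is false (Appendix C.2). With that threshold, Theorem 3 gives (1) with an extra factor $1/\pi(S)$ on the right. The proof in Appendix B is the Dirichlet form argument of [3], shortened and with its normalization corrected. We claim no new idea for it.

We do not reprove the sufficient condition for a local spectral gap in [3, Theorem 2]. None of the results above uses it, and it also fails as stated (Appendix C.3).

## 6 Conclusions

Conditional mixing of LMC, under either local inequality, follows from a single entropy dissipation bound. That bound needs no estimate on the size of $\nabla V$, because the drift part of the discretization error is dominated by a negative square already present in the derivative of the entropy. It would be interesting to know whether the same cancellation occurs for Rényi divergences, where [3] leaves conditional mixing open.

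## Appendix A. Proofs of results in Section 4

### A.1 Dissipation: Proof of Proposition 1

Let $X$ have density $p_0$ with $\mathrm{KL}(p_0\|\pi)<\infty$, and let $\xi$ be an independent standard Gaussian vector. Let $p_s$ be the density of
$$Y_s=X-s\nabla V(X)+\sqrt{2s}\,\xi ,$$
and put $K(s)=\mathrm{KL}(p_s\|\pi)$. It suffices to prove
$$K(r)+\frac12\int_0^r\mathrm{FI}(p_s\|\pi)\,ds\le K(0)+L^2dr^2\qquad(0<r\le h), \tag{2}$$
since summing (2) over at most $T$ steps gives the proposition. We first take $X$ bounded. The routine limiting arguments follow the computation.

**The computation.** Fix $s\in(0,h]$ and let $\hat\xi=\mathbb E[\xi\mid Y_s]$. The density $p_s$ is a mixture of Gaussians with covariance $2sI$. Differentiating the mixture in space gives Tweedie's formula, $\nabla\log p_s(Y_s)=-\hat\xi/\sqrt{2s}$. Define
$$u=\nabla V(Y_s)-\frac{\hat\xi}{\sqrt{2s}},\qquad v=\nabla V(X)-\frac{\hat\xi}{\sqrt{2s}} .$$
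Then $u=\nabla\log(p_s/\pi)(Y_s)$, so $\mathrm{FI}(p_s\|\pi)=\mathbb E|u|^2$.

Differentiate $K(s)=\mathbb E\log(p_s/\pi)(Y_s)$ by the chain rule. The term $\mathbb E(\partial_s\log p_s)(Y_s)=\int\partial_sp_s$ vanishes, which leaves
$$K'(s)=\mathbb E\Big\langle u,\,-\nabla V(X)+\frac{\xi}{\sqrt{2s}}\Big\rangle=-\mathbb E\langle u,v\rangle . \tag{3}$$
In the last step we replaced $\xi$ by $\hat\xi$, as we may because $u$ is a function of $Y_s$.

By the definition of $v$, the displacement is
$$Y_s-X=-sv+\sqrt{2s}\,\big(\xi-\tfrac12\hat\xi\big). \tag{4}$$
Since $\mathbb E\langle\xi,\hat\xi\rangle=\mathbb E|\hat\xi|^2$, we have $\mathbb E|\xi-\frac12\hat\xi|^2=d-\frac34\mathbb E|\hat\xi|^2\le d$. Also $u-v=\nabla V(Y_s)-\nabla V(X)$, so
$$\mathbb E|u-v|^2\le L^2\,\mathbb E|Y_s-X|^2\le 2L^2s^2\,\mathbb E|v|^2+4L^2ds .$$
Using (3) and $2L^2s^2\le1$, we conclude that
$$\mathrm{FI}(p_s\|\pi)+2K'(s)=\mathbb E|u-v|^2-\mathbb E|v|^2\le4L^2ds .$$
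Integrating over $[\eta,r]$ and letting $\eta\downarrow0$ gives (2).

**Differentiation under the expectation.** For bounded $X$, the Gaussians in the mixture $p_s$ have bounded means. Hence, locally uniformly in $s>0$, the function $\nabla\log p_s$ grows at most linearly in space, while $\log p_s$ and $\partial_s\log p_s$ grow at most quadratically. Likewise $\nabla V$ grows at most linearly and $V$ at most quadratically. So every integrand above is dominated by a multiple of $1+|\xi|^2$.

**The limit $\eta\downarrow0$.** We need $\limsup_{s\downarrow0}K(s)\le K(0)$. Write $K(s)=\int p_s\log p_s+\mathbb EV(Y_s)$. The last term tends to $\mathbb EV(X)$ by dominated convergence. The Lipschitz map $x\mapsto x-s\nabla V(x)$ multiplies distances by at least $1-Ls>0$, so it is injective and its Jacobian is at least $(1-Ls)^d$ almost everywhere. Let $q$ be the density of $X-s\nabla V(X)$. Since $p_s$ is an average of translates of $q$, Jensen's inequality and a change of variables give
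$$\int p_s\log p_s\le\int q\log q\le\int p_0\log p_0-d\log(1-Ls),$$
as required.

**Unbounded $X$.** Apply (2) to $X$ conditioned on $|X|\le R$, and let $R\to\infty$. The initial divergence tends to $K(0)$ by dominated convergence. For each $s>0$, the densities and their gradients converge pointwise to $p_s>0$ and $\nabla p_s$, because the Gaussian kernel and its gradient are bounded. The two terms on the left of (2) are integrals of the nonnegative functions $f\log f-f+1$ and $|\nabla f|^2/f$, where $f$ is the density ratio. Fatou's lemma therefore gives (2) for $X$. ∎

### A.2 Localization: Proofs of Theorems 1 and 2

For $t>0$, the ratio $f_t=\pi_t/\pi$ is positive and $C^1$. Its average over $[0,Th]$ is $\bar f=\bar\pi/\pi$. Let $g=\bar f\,\pi(S)/\bar\pi(S)$, which is the density of $\bar\pi|S$ with respect to $\pi|S$. Restricting the Fisher information integral to $S$ in Proposition 1 gives
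$$\frac{\pi(S)}{Th}\int_0^{Th}\mathbb E_{\pi|S}\Big[\frac{|\nabla f_t|^2}{f_t}\Big]dt\le\frac{2B}{Th}. \tag{5}$$

**Proof of Theorem 1.** The functional $\operatorname{Ent}_{\pi|S}$ is homogeneous of degree one. It is convex because $(a,b)\mapsto a\log(a/b)$ is convex. By Jensen's inequality, $\mathrm{LSI}_S(\alpha)$ and (5),
$$\bar\pi(S)\,\mathrm{KL}_S(\bar\pi)=\pi(S)\operatorname{Ent}_{\pi|S}[\bar f]\le\frac{\pi(S)}{Th}\int_0^{Th}\operatorname{Ent}_{\pi|S}[f_t]\,dt\le\frac{2B}{\alpha Th}.\qquad∎$$

**Proof of Theorem 2.** The functional
$$f\mapsto\operatorname{Var}_\nu[\sqrt f]=\tfrac12\iint\big(\sqrt{f(x)}-\sqrt{f(y)}\big)^2\,d\nu(x)\,d\nu(y)$$
is also homogeneous of degree one. It is convex because $\sqrt{ab}$ is concave. Since $|\nabla\sqrt{f_t}|^2=|\nabla f_t|^2/(4f_t)$, the same three steps with $\mathrm{PI}_S(\rho)$ give
$$\bar\pi(S)\operatorname{Var}_{\pi|S}[\sqrt g]\le\frac{B}{2\rho Th}.$$
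Put $A=\mathbb E_{\pi|S}\sqrt g$. Cauchy–Schwarz, applied to $|g-1|=|\sqrt g-1|(\sqrt g+1)$, gives
$$\mathrm{TV}_S(\bar\pi)^2\le\tfrac14(2-2A)(2+2A)=\operatorname{Var}_{\pi|S}[\sqrt g].$$
This proves the theorem when $\rho Th\ge1$. Otherwise, use Pinsker's inequality, the chain rule for KL, and then convexity with Proposition 1:
$$2\bar\pi(S)\,\mathrm{TV}_S(\bar\pi)^2\le\bar\pi(S)\,\mathrm{KL}_S(\bar\pi)\le\mathrm{KL}(\bar\pi\|\pi)\le B.\qquad∎$$

**Proof of Corollaries 1 and 2.** Let $m$ be the smaller of $\bar\pi(S)$ and the conditional divergence in question. Theorem 1 bounds $m^2$, and Theorem 2 bounds $m^3$.

For $h=T^{-1/2}$ we have $B/(Th)=(K_0+L^2d)/\sqrt T$. For $h=\sqrt{K_0/(L^2dT)}$ we have $B/(Th)=2L\sqrt{dK_0/T}$. These give Corollary 1 and Corollary 2(b).

For Corollary 2(a), put $\delta=(dC_0/\rho)^{1/6}T^{-1/12}$. The chosen step size satisfies $C_0/(\rho Th)=d^2h^2T=\delta^4$. Since $m\le1$ and $K_0\le C_0$,
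$$m^4\le m^3\le\frac{C_0}{\rho Th}+L^2dh^2T\le(1+L^2)\delta^4.\qquad∎$$

## Appendix B. Proof of Theorem 3

By reversibility, $g_t=\mu_t/\pi-1$ satisfies $g_{t+1}=Pg_t$. By laziness, $P$ has spectrum in $[0,1]$ on $L^2(\pi)$, so $I-P^2\succeq I-P$. Hence
$$\begin{aligned}
\|g_t\|_\pi^2-\|g_{t+1}\|_\pi^2&\ge\langle g_t,(I-P)g_t\rangle_\pi\ge\frac12\sum_{x,y\in S}\pi(x)P(x,y)\big(g_t(x)-g_t(y)\big)^2\\
&\ge\alpha\,\pi(S)\operatorname{Var}_{\pi|S}[g_t]=\alpha\,\frac{\mu_t(S)^2}{\pi(S)}\,\chi^2_S(\mu_t).
\end{aligned}$$
The last inequality is the spectral gap of $P_S$, which agrees with $P$ off the diagonal. Summing over $t$ gives the first claim, since $\|g_0\|_\pi^2=\chi^2(\mu_0\|\pi)$. If $\mu_t(S)^2>\pi(S)/\sqrt T$ for all $t\le T$, then (1) follows. ∎

## Appendix C. Counterexamples

These examples explain where our statements differ from those printed in [3]. The proofs above do not depend on them.

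### C.1 The range of $K_0$ when $h=T^{-1/2}$

Take $\pi=N(0,1)$ and $S=\mathbb R$, so that $\bar\pi(S)=1$ and $L,\alpha,d$ are constants.

If $\pi_0=\pi$, the printed rate is zero. But a partial step of length $s$ sends a variance $\sigma^2\ge1$ to $(1-s)^2\sigma^2+2s\ge1+s^2$. So $\bar\pi\ne\pi$.

Now let $\pi_0=N(n,1)$ and $T=n^4$ for an integer $n\ge2$. Then $K_0=n^2/2$, and the printed rate is $O(n^{-1/2})$. For $t\le1$, the variable $Z_t$ is Gaussian with mean at least $n(1-h)^{1/h}\ge n/4$. Since $Th=n^2$, the set $E=[n/4,\infty)$ has $\bar\pi(E)\ge1/(2n^2)$, whereas $\pi(E)\le e^{-n^2/32}$. The Gibbs variational inequality with test function $\lambda\mathbf 1_E$, where $\lambda=n^2/64$, gives
$$\mathrm{KL}(\bar\pi\|\pi)\ge\lambda\bar\pi(E)-\log\big(1+e^\lambda\pi(E)\big)\ge\tfrac1{128}-e^{-n^2/64}.$$
This does not tend to zero.

### C.2 The mass threshold in [3, Theorem 1]

Let $\pi$ be uniform on $\{0,1\}^d$. The lazy Gibbs sampler moves to each neighbor with probability $1/(4d)$. For $S=\{0,e_1\}$, the chain $P_S$ has gap $\alpha=1/(2d)$. Start from $\mu_0/\pi=1+\mathbf 1_{\{0\}}-\mathbf 1_{\{e_1\}}$, so that $\chi^2(\mu_0\|\pi)=2^{1-d}$.

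Flipping the first coordinate commutes with $P$ and negates $\mu_0/\pi-1$. Hence $\mu_t(S)=\pi(S)$ for all $t$, and the alternative $\mu_t(S)\le\pi(S)T^{-1/4}$ never occurs when $T\ge2$. On the other hand,
$$\chi^2_S(\mu_1)=\big(\tfrac34-\tfrac1{4d}\big)^2\ge\tfrac14 .$$
So (1) would force $\sqrt T\ge2^d/(16d)$, which fails for any fixed $T\ge2$ once $d$ is large.

### C.3 The spectral gap in [3, Theorem 2]

That statement gives $P_S$ a gap of at least $1/(16d^2D^2)$ whenever all shortest paths in $S$ to a fixed local minimum have length at most $D$ and non-increasing energy.

Let $d=2n$, and let $S$ be the union of the two subcubes supported on the first $n$ and on the last $n$ coordinates. Give the origin energy $0$ and every other vertex energy $1$. The hypothesis holds with $D=n$.

Consider the function equal to $0$ at the origin, $+1$ on the rest of one subcube, and $-1$ on the rest of the other. Put $w=(\pi|S)(0)$. This function has variance $1-w$. Its Dirichlet form is at most $w$, because it changes only along edges at the origin. The gap is therefore at most $w/(1-w)=e/(2^{n+1}-2)$, which is exponentially small.
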